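# Integrality gaps for the capacitated inventory access point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated Inventory Access Point problem (IAP), one customer is supplied over a finite horizon by trips of bounded capacity. Marfurt Alarcón and Pedrosa round the natural linear relaxation within a factor of 2.619 for splittable demands and 4.562 for unsplittable demands. We show that the first factor is tight for their algorithm, and that no zero-inventory policy can bring the second below 2.691. The relaxation itself is stronger. For unsplittable demands, its integrality gap is exactly 2 when holding costs are Monge, as classical additive costs are, or describe time windows. For arbitrary monotone holding costs, this gap lies between 2 and 2.27.

*Keywords:* Integrality gap, Inventory access point, Lot-sizing, Unsplittable demands

## 1. Introduction

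A supplier who pays for each truck that it sends must balance frequent deliveries against early ones. Without vehicle capacities, this is the lot-sizing problem of Wagner and Whitin [11], whose natural linear relaxation is exact [7]. The capacitated version is the single-customer core of the Star Inventory Routing Problem with Facility Location (SIRPFL) [5], and algorithms for it serve as sub-routines for that problem [1].

Capacities weaken the relaxation in two ways: it may pay for a fraction of a trip, and it may spread over several trips an order that must travel in one. Each effect alone can cost a factor of 2. The known analyses treat the effects one after the other, so the losses multiply. We show that, for the usual holding costs, the two together still cost only a factor of 2.

### 1.1. Problem definitions

An instance of IAP has periods $1,\dots,T$, a trip cost $W>0$ and a vehicle capacity $U$. The demand $d_t>0$ of period $t$ must be delivered in periods $s\le t$, and any number of trips can be made in a period. Holding one item from $s$ to $t$ costs $h_{st}\ge0$, and we write $H_{st}=h_{st}d_t$. Holding costs are always *monotone*, that is, $h_{st}$ is nonincreasing in $s$. The goal is to minimize the total trip and holding cost.

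In the *splittable* variant, a demand can be divided among trips. In the *unsplittable* variant, $d_t\le U$ and each demand travels in a single trip. We denote the optimal values by $\mathrm{OPT}_s$ and $\mathrm{OPT}_u$. A solution is *zero-inventory* if every demand $t$ is delivered in the latest period $s\le t$ that has a trip.

Let $c_{st}=h_{st}-h_{s+1,t}$ for $s<t$, and let $c_{tt}=h_{tt}$. We single out two classes of holding costs.

- *Monge costs* satisfy $c_{st}\le c_{s,t+1}$ for $s<t<T$. They include the classical additive costs $h_{st}=\sum_{i=s}^{t-1}h_i$ and all convex nondecreasing functions of the age $t-s$.
- *Window costs* have $H_{tt}=0$, and every $H_{st}$ is either zero or larger than $W$. The periods $s$ with $H_{st}=0$ form the *window* of $t$. This models an individual shelf life for each demand.

### 1.2. Related works

Jiao and Ravi [5] introduced the relaxation studied here and rounded it within factors 3 and 6 for the two variants. Marfurt Alarcón and Pedrosa [10] tuned a threshold in that algorithm and obtained 2.619 and 4.562. Through a reduction of Byrka and Lewandowski [1], they also obtained 2.905 and 4.649 for the corresponding variants of SIRPFL. Related lot-sizing problems with splittable demands were studied by Even et al. [4] and by Levi, Lodi and Sviridenko [6], who obtain a factor of 2 using flow-cover inequalities.

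The unsplittable problem with window costs amounts to partitioning weighted intervals into cliques of bounded weight. Chen et al. [2] showed that this is NP-hard to approximate below $3/2$ and gave constant-factor algorithms. For that case, we claim only the bound relative to the relaxation, and not the approximation factor. With time reversed, unsplittable IAP is the offline form of bin packing with delays [3].

We borrow two standard ideas. Randomly shifted points on an axis measured by the fractional orders appear in Levi et al. [8]. Bounding a number of truckloads $\lceil v\rceil$ by $1+v$ comes from soft-capacitated facility location [9].

### 1.3. Our results

We first give examples that limit the algorithm of [10]. Its splittable ratio is exactly $(3+\sqrt5)/2\approx2.618$, whichever optimal fractional solution it rounds. For unsplittable demands, it returns zero-inventory solutions, and the best such solution can cost $2.691\,\mathrm{OPT}_u$.

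We then ask how far any rounding of the relaxation can go. Table 1 summarizes the answer. The first row follows quickly from the two standard ideas above. The unsplittable rows are our main contribution. We do not determine the exact value in the last row.

**Table 1.** Integrality gap of the natural relaxation of capacitated IAP.

| Demands | Holding costs | Bound in [10] | This paper |
|---|---|---|---|
| Splittable | monotone | at most 2.619 | exactly 2 |
| Unsplittable | Monge | at most 4.562 | exactly 2 |
| Unsplittable | window | at most 4.562 | exactly 2 |
| Unsplittable | monotone | at most 4.562 | between 2 and 2.27 |

Section 2 recalls the relaxation and the known algorithm. Section 3 contains the lower bounds. Section 4 treats Monge costs, and Section 5 treats window costs and the general case.

## 2. The relaxation and threshold rounding

Let $y_s$ be the number of trips in period $s$, and let $x_{st}$ be the fraction of $d_t$ delivered in period $s\le t$. The relaxation minimizes $W\sum_s y_s+\sum_{s\le t}H_{st}x_{st}$ over $x,y\ge0$, subject to

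$$\sum_{s\le t}x_{st}\ge1\quad\text{for all }t,\tag{1}$$

$$\sum_{t\ge s}\frac{d_t}{U}\,x_{st}\le y_s\quad\text{for all }s,\tag{2}$$

$$x_{st}\le y_s\quad\text{for all }s\le t.\tag{3}$$

We denote its value by $\mathrm{LP}$. The *integrality gap* of a variant is the supremum of its optimal value divided by $\mathrm{LP}$.

Fix an optimal solution $(x,y)$. We may assume that (1) holds with equality. Call $a_t=d_t/U$ the *size* of demand $t$, and put

$$V=\sum_t a_t,\qquad L=\sum_s y_s,\qquad H=\sum_{s\le t}H_{st}x_{st}.$$

Then $\mathrm{LP}=WL+H$, and summing (2) gives $V\le L$.

*Threshold rounding* [5,10] has a parameter $\alpha\in(0,1)$. Let $s_t$ be the latest period with $\sum_{s=s_t}^t x_{st}\ge\alpha$. The algorithm repeatedly takes the unserved demand $t$ with the latest $s_t$, and delivers in period $s_t$ all unserved demands of periods $s_t,\dots,T$. Thus every demand $t$ is delivered whole in one period of $[s_t,t]$, and the solution is zero-inventory. The unsplittable version only repacks the load of each period, so it has the same two properties. For $\alpha=(\sqrt5-1)/2$, the splittable guarantee proved in [10] is $1+1/\alpha=(3+\sqrt5)/2$.

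## 3. Lower bounds

We begin with the two elementary sources of loss.

**Lemma 1.** *With zero holding costs and $d_t\le U$, each of the ratios $\mathrm{OPT}_s/\mathrm{LP}$ and $\mathrm{OPT}_u/\mathrm{OPT}_s$ can be arbitrarily close to 2.*

**Proof.** If $V\ge1$, delivering everything in period 1 shows that $\mathrm{LP}=WV$ and $\mathrm{OPT}_s=W\lceil V\rceil$. For the first ratio, take two demands, of $U$ items and of one item. For the second, take $T$ demands of $U/2+1$ items, so that $\mathrm{OPT}_u=WT$. Let $U$ and $T$ grow. □

Zero costs are both Monge and window costs, so all gaps in Table 1 are at least 2.

Threshold rounding loses more. In the next example, a few large demands force every optimal $y$ to be almost uniform, which makes the algorithm visit too often.

**Theorem 1.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there is a splittable instance on which threshold rounding costs at least $(1+1/\alpha-\varepsilon)\mathrm{OPT}_s$, whichever optimal solution of the relaxation it uses.*

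**Proof.** Fix integers $k\le m$ with $k/m>\alpha$, and $\delta>0$ with $(m-k)(1/m+\delta)\le1-\alpha$. Fix an integer $P>4m$ with $P\equiv1\pmod m$. Let $n$ be large, $W=1$ and $U=nm$. The notation $O(1)$ hides constants independent of $n$.

The horizon consists of $n$ *slots*, of one or two periods each, followed by period $T$. Holding costs are zero inside the windows given below and positive outside them.

- Slot $j$ ends with a period of demand 1. Its window consists of slots $\max\{1,j-m+1\},\dots,j$.
- If $P$ divides $j$, then slot $j$ begins with an extra period of demand $(m+1)(n-1)$. Its window starts at the beginning of slot $j-m$.
- The window of $d_T$ is the whole horizon, and $d_T$ is chosen so that $V=1+n/m$. Hence $a_T\ge n/m-2n/P\ge1$.

Put $1/m$ trips in the first period of every slot, and one more trip in period 1. Serve the first $m-1$ unit demands in period 1. Spread each other demand, except $d_T$, evenly over the slots of its window. Let $d_T$ fill the remaining capacity, which respects (3) because $a_T\ge1$. This fractional solution costs $V$. Since $L\ge V$ always holds, every optimal solution has $L=V$ and $H=0$.

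Take any optimal solution. Let $Y(j)$ be the sum of $y$ over the first $j$ slots, and let $Z(j)=Y(j)-j(1/m-1/U)$. By (3), the sum of $y$ over any $m$ consecutive slots is at least 1. Together with $L=V$, this gives $-1\le Z(j)\le3$. Applying also (2) to the demands of the extra periods, we get

$$Z(j)\ge Z(j-m)\ \text{ for } j\ge m,\qquad Z(j)\ge Z(j-m-1)\ \text{ for } j=P,2P,\dots$$

A step from $j-m$ to $j$ keeps the residue modulo $m$. A step from $cP-m-1$ to $cP$ changes it from $c-1$ to $c$. Starting from any $i$, such steps reach every residue within distance $R=3mP$. Hence $Z(i')\ge Z(i)$ whenever $i'\ge i+R$.

For $R<j\le n-R$, it follows that

$$Z(j)-Z(j-1)\le Z(j+R)-Z(j-1-R).$$

The right sides are nonnegative, and their sum telescopes to $O(1)$. So all but $O(1)$ slots contain at most $1/m+\delta$ fractional trips.

Consequently, all but $O(1)$ unit demands $t$ receive at most a fraction $1-\alpha$ in the first $m-k$ slots of their windows. For these demands, $[s_t,t]$ lies within $k$ slots. The algorithm therefore visits in at least $n/k-O(1)$ periods. It also delivers $d_T$ in a single period, so it makes at least $n/k+n/m-2n/P-O(1)$ trips.

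On the other hand, one trip in each of the slots $1,m+1,2m+1,\dots$, plus one further trip, can carry the unit demands and $d_T$. Each remaining demand needs at most two trips. Hence $\mathrm{OPT}_s\le n/m+2n/P+2$. As $n$ and then $P$ grow, the ratio of the two bounds tends to $1+m/k$. Choosing $k/m$ close to $\alpha$ completes the proof. □

For unsplittable demands, the obstacle is the zero-inventory property itself. The second example below uses the classical harmonic item sizes of bin packing (see, e.g., [3]).

**Theorem 2.** *For every $\varepsilon>0$, there is an unsplittable instance with window costs in which every zero-inventory solution costs at least $(3-\varepsilon)\mathrm{LP}$. There is also one in which every such solution costs at least $2.691\,\mathrm{OPT}_u$.*

**Proof.** An *urgent* demand is a single item with a prohibitive cost for early delivery. A *free* demand has zero holding costs. Both instances start with $n$ urgent demands.

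In the first instance, these are followed by $2n$ free demands of $U/2+1$ items. The relaxation can take $y_s=1+3/U$ for $s\le n$ and spread the free demands evenly over these periods. A zero-inventory solution delivers no free demand before period $n$, so it makes at least $3n-1$ trips. Let $n$ and $U$ grow.

For the second instance, let $(k_1,\dots,k_5)=(2,3,7,43,1807)$, so that $\sum_i1/k_i<1$. Let $U$ be a large multiple of all $k_i$. Append five groups of periods, where group $i$ has one urgent demand followed by $n$ free demands of $U/k_i+1$ items.

Each of the first $n$ trips has room for one free demand of every group, so $\mathrm{OPT}_u\le(n+5)W$. A zero-inventory solution serves each group within the periods of that group, with at most $k_i-1$ free demands per trip. It makes at least $n+\sum_i n/(k_i-1)>2.69102\,n$ trips, which proves the claim for large $n$. □

## 4. A matching rounding for Monge costs

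We lay out the periods in reverse order on the interval $[0,L)$. Let $r_t=\sum_{s>t}y_s$, and let period $s$ occupy $[r_s,r_{s-1})$. A trip *at position* $u$ is a trip in the period that contains $u$. It can serve demand $t$ exactly when $u\ge r_t$.

Let $\xi_t(u)=x_{st}/y_s$ if $u$ lies in a period $s\le t$, and $\xi_t(u)=0$ otherwise. Constraints (1)–(3) say that $\int\xi_t=1$, $\sum_ta_t\xi_t\le1$ and $\xi_t\le1$. Put $p_t(u)=\int_u^\infty\xi_t$, and write $z^+=\max\{z,0\}$. Then

$$p_t(u)\ge(r_t+1-u)^+\quad\text{for }u\ge r_t.\tag{4}$$

In particular, $r_t+1\le L$. Moreover, if all demands $t$ of a set $A$ have $r_t\ge b$, then

$$\sum_{t\in A}a_tp_t(u)\ge\sum_{t\in A}a_t-(u-b)\quad\text{for }u\ge b.\tag{5}$$

If demand $t$ is delivered in a random period $\tau_t$, the expected and the fractional holding costs are

$$\sum_{s\le t}d_tc_{st}\Pr[\tau_t\le s]\qquad\text{and}\qquad H=\sum_{s\le t}d_tc_{st}\,p_t(r_s).\tag{6}$$

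This already settles the splittable case. Shift the integers uniformly at random, and deliver demand $t$ at the first shifted point that is at least $r_t$. This point is uniform on $[r_t,r_t+1)$. By (4) and (6), the expected holding cost is at most $H$. There are $L$ shifted points in $[0,L)$ on average, and a load of size $v$ needs at most $1+v$ trips. Hence $\mathrm{OPT}_s\le W(L+V)+H\le2\,\mathrm{LP}$.

From now on, demands are unsplittable. We use the *grid* $G=\theta+\frac12\mathbb Z$, where $\theta$ is uniform on $[0,\frac12)$.

**Algorithm 1** First Fit on the grid.

```
1: Place an empty vehicle at every point of G
2: for t = T, T−1, ..., 1 do
3:    load demand t on the first vehicle at a position ≥ r_t with room for it
4: end for
5: return the nonempty vehicles
```

Let $S_t$ be the position given to demand $t$. Write $i\prec t$ if $i$ is loaded before $t$, which implies $r_i\le r_t$.

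We compare the algorithm with a machine that processes the demands in the same order, spending time $a_t$ on demand $t$. With $C_{T+1}=0$, demand $t$ starts at $\sigma_t=\max\{r_t,C_{t+1}\}$ and finishes at $C_t=\sigma_t+a_t$.

Let $i\preceq t$ be the last demand with $\sigma_i=r_i$, and let $A_t=\{j:i\preceq j\preceq t\}$. The machine processes $A_t$ without idling, so its total size is $C_t-r_i$. By (5),

$$\sum_{j\in A_t}a_jp_j(u)\ge C_t-u\quad\text{for }u\ge r_t.\tag{7}$$

Taking $u=L$ shows that $C_t\le L$.

**Lemma 2.** *For every $\theta$ and every demand $t$,*

$$S_t<D_t:=\min\bigl\{\sigma_t+\max\{\tfrac12,a_t\},\ \max\{r_t+1,C_t\}\bigr\}.$$

**Proof.** Say that a grid point $g$ *rejects* demand $i$ if $r_i\le g<S_i$. If no point rejects $t$, then $S_t<r_t+\frac12\le D_t$.

Otherwise, let $g_1<\dots<g_m=S_t-\frac12$ be the longest run of consecutive grid points, ending at $S_t-\frac12$, in which every point rejects some demand $i\preceq t$. Put $g_0=g_1-\frac12$, so that $S_t=g_0+(m+1)/2$. Let $v_j$ be the total size on the vehicle at $g_j$ just before $t$ is loaded.

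The point $g_0$ rejects none of the demands on these vehicles, so they all have $r_i>g_0$. The machine processes them before $t$, and hence

$$\sigma_t\ge g_0+v_1+\dots+v_m.\tag{8}$$

We claim that any two consecutive terms of $v_1,\dots,v_m,a_t$ have sum greater than 1. For the last two terms, this holds because $g_m$ rejects $t$. For $j<m$, let $i$ be the first demand rejected by $g_j$. When $i$ is loaded, the vehicle at $g_{j+1}$ is empty, since any earlier demand on it would also have been rejected by $g_j$. So $i$ goes to $g_{j+1}$. In particular $i\prec t$, and $v_j+v_{j+1}\ge v_j+a_i>1$.

If $m$ is odd, pairing all $m+1$ terms and using (8) gives $C_t>S_t$. This suffices, because $C_t\le D_t$.

If $m$ is even, pairing the first $m$ terms gives $\sigma_t+\frac12>S_t$. It remains to show that $S_t\ge r_t+1$ implies $C_t>S_t$. In that case $g_{m-1}$ also rejects $t$. Then $v_{m-1},v_m,a_t$ have pairwise sums greater than 1, so their total exceeds $\frac32$. Pairing the other $m-2$ terms gives $C_t>S_t$. □

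Since $D_t\le L$, all trips lie in $[0,L)$ and the solution is feasible. A single demand may wait much longer than in the relaxation, but the next lemma bounds the aggregate inventory.

**Lemma 3.** *For every demand $t$ and every $u\ge r_t$,*

$$\sum_{j\preceq t}a_j\Pr[S_j\ge u]\le2\sum_{j\preceq t}a_jp_j(u).$$

**Proof.** If $S_j\ge u$, then the grid meets $[u,D_j)$. As $D_j$ does not depend on $\theta$, this has probability $2\varphi_j$, where $\varphi_j=\min\{\frac12,(D_j-u)^+\}$. We prove

$$\sum_{j\preceq t}a_j\varphi_j\le\sum_{j\preceq t}a_jp_j(u)$$

by induction along the loading order.

If $\varphi_t\le p_t(u)$, apply the induction hypothesis to the demands before $t$. Otherwise, (4) gives $D_t>\max\{u,r_t+1\}$, and so $C_t>\max\{u,r_t+1\}$. Put $z=C_t-u>0$. By (7) and the induction hypothesis for the demands before $A_t$, it suffices to show that $\sum_{j\in A_t}a_j\varphi_j\le z$.

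Every $j\preceq t$ has $D_j\le\max\{r_j+1,C_j\}\le C_t$, so $\varphi_j\le\min\{\frac12,z\}$. Let $k$ be the first demand of $A_t$ with $\varphi_k>0$.

If $\sigma_k\ge u-\frac12$, the demands from $k$ to $t$ have total size $C_t-\sigma_k\le z+\frac12$. Their contribution is at most $(z+\frac12)\min\{\frac12,z\}\le z$.

If $\sigma_k<u-\frac12$, then $D_k>u>\sigma_k+\frac12$, which forces $D_k\le\sigma_k+a_k=C_k$. So $k$ contributes at most $C_k-u$. The later demands contribute at most their total size, $C_t-C_k$. The sum is again at most $z$. □

**Theorem 3.** *For unsplittable IAP with Monge costs, the integrality gap is exactly 2. This remains true if the trip cost depends on the period.*

**Proof.** Period $s$ contains $2y_s$ grid points on average, and each point has one vehicle. So the expected trip cost is at most twice the fractional one, even for period-dependent trip costs.

For the holding cost, fix $s$ in (6). The terms with $t=s$ agree in the two sums. By the Monge property, there are $\gamma_q\ge0$ with $c_{st}=\sum_{q=s+1}^t\gamma_q$ for all $t>s$. Since $\tau_t\le s$ means $S_t\ge r_s$, Lemma 3 gives

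$$\sum_{t>s}a_tc_{st}\Pr[\tau_t\le s]=\sum_{q>s}\gamma_q\sum_{t\preceq q}a_t\Pr[S_t\ge r_s]\le2\sum_{t>s}a_tc_{st}\,p_t(r_s).$$

Thus the expected holding cost is at most $2H$. The lower bound is Lemma 1. □

## 5. Window costs and arbitrary monotone costs

Without the Monge property, we must control each demand separately. We assign it a deadline on the axis and then solve a packing problem.

Consider items with sizes $a_t\in(0,1]$ and *ranges* $[b_t,e_t)\subseteq[0,\Lambda)$. Call the system *admissible* if every range has length at least 1 and, for every interval $I$, the items whose ranges lie in $I$ have total size at most $|I|$.

Number the grid points of $[0,\Lambda)$ as $1,\dots,K$. The range of item $t$ contains points $f_t,\dots,l_t$, where $f_t<l_t$. Fix an order of the items by nondecreasing $l_t$.

**Algorithm 2** Packing an admissible system.

```
1: i ← 0
2: while there is an unserved item do
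3:    j ← the least l_t of an unserved item
4:    place j − i empty vehicles at point j
5:    load the unserved items with f_t ≤ j in order by First Fit,
      stopping at the first item that does not fit (the blocker)
6:    i ← j
7: end while
```

**Lemma 4.** *For an admissible system and any $\theta$, Algorithm 2 serves every item within its range and uses at most $K$ vehicles.*

**Proof.** The numbers of vehicles telescope, so we only need to prove feasibility. Suppose that a round, at a point $j$, is the first to leave an item with $l_t=j$ unserved.

Take the longest sequence of consecutive rounds, ending with this one, in which every round has a blocker with $l_t\le j$. Number these rounds $1,\dots,m$, and let their points be $j_1<\dots<j_m=j$. Let $j_0$ be the point of the preceding round, or 0 if there is none. Round $k$ has $n_k=j_k-j_{k-1}$ vehicles. Let $v_k$ be the total size that it serves, and let $\beta_k$ be the size of its blocker.

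By maximality, every item with $l_t\le j$ that is unserved at the start of round 1 has $f_t>j_0$. This applies to all items served in rounds $1,\dots,m$ and to the last blocker. Their ranges lie between grid points $j_0$ and $j+1$, with the numbering extended to all of $G$. Admissibility gives

$$v_1+\dots+v_m+\beta_m\le(j-j_0+1)/2.\tag{9}$$

In round $k$, the $n_k$ vehicle loads and $\beta_k$ have pairwise sums greater than 1. Hence

$$v_k+\beta_k>(n_k+1)/2,\qquad\text{and}\qquad v_k>n_k/2\ \text{ if }n_k\ge2.\tag{10}$$

We claim that $v_1+\dots+v_k\ge(j_k-j_0)/2$ for $0\le k\le m$. This is trivial for $k=0$, and the induction step follows from (10) when $n_k\ge2$.

Suppose that $n_k=1$. The item that defines $j_k$ has $f_t\le j_k-1=j_{k-1}$. So $k\ge2$, and this item was available but left unserved in round $k-1$. The blocker of that round therefore has $l_t=j_k$. Items that first become available at $j_k$ have $l_t>j_k$, so this blocker is the first item loaded in round $k$. Thus

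$$v_{k-1}+v_k\ge v_{k-1}+\beta_{k-1}>(n_{k-1}+n_k)/2,$$

and the claim for $k$ follows from the claim for $k-2$.

The claim for $m-1$ and the first inequality of (10) for $m$ contradict (9). □

When the total size $V$ is smaller than $\Lambda$, padding the system gives a better bound.

**Lemma 5.** *For every $\varepsilon>0$, an admissible system of total size $V$ has a random feasible packing with at most $\Lambda+V+\varepsilon$ trips in expectation. For every $u$, item $t$ is served at a position at least $u$ with probability at most $2(e_t-u)^+$.*

**Proof.** Place $M=\lceil1/\varepsilon\rceil$ copies of the system side by side. Add $\lfloor M(\Lambda-V)\rfloor$ items of size 1 with range $[0,M\Lambda)$. The result is admissible, so Lemma 4 packs it in at most $2M\Lambda$ vehicles in expectation.

The added items travel alone. Thus at most $M(\Lambda+V)+1$ other trips remain in expectation, and each serves a single copy. Return the packing of a uniformly random copy. The grid is uniformly shifted relative to each copy, so it meets $[u,e_t)$ with probability at most $2(e_t-u)^+$. □

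We now return to the fractional solution. A deadline may cut off part of the fractional service of a demand. We compensate by lengthening the axis.

**Lemma 6.** *Let $\varepsilon>0$, and choose any deadlines $D_t\in[r_t+1,L]$. There is a random unsplittable solution with at most $L+V+\sum_ta_tp_t(D_t)+\varepsilon$ trips in expectation, in which*

$$\Pr[\tau_t\le s]\le\min\{1,\,2(D_t-r_s)^+\}\quad\text{for all }s\le t.$$

**Proof.** Put $\delta_t=a_tp_t(D_t)$ and lengthen the interval of each period $t$ by $\delta_t$. The new axis has length $\Lambda=L+\sum_t\delta_t$, and period $s$ starts at $b_s=r_s+\sum_{j>s}\delta_j$. Give demand $t$ the range $[b_t,e_t)$, where

$$e_t=D_t+\sum_{j:\,r_j\le D_t-1}\delta_j .$$

Clearly $e_t\le\Lambda$. Every $j>t$ has $r_j\le r_t\le D_t-1$, so $e_t-b_t\ge1$.

To check admissibility, let $A$ be a nonempty set of demands. Let $i$ be its latest period, and let $k\in A$ have the largest deadline. By (5),

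$$\sum_{j\in A}a_j\le D_k-r_i+\sum_{j\in A}a_jp_j(D_k)\le D_k-r_i+\sum_{j\in A}\delta_j\le e_k-b_i.$$

The last step holds because $\{j:r_j\le D_k-1\}$ contains the two disjoint sets $A$ and $\{j:j>i\}$. So the system is admissible, and we apply Lemma 5.

The event $\tau_t\le s$ means that $t$ is served at a position at least $b_s$. If $r_s\le D_t-1$, the stated probability bound is trivial. Otherwise, every $j$ with $r_j\le D_t-1$ has $j>s$. Then $e_t-b_s\le D_t-r_s$, and the bound follows from Lemma 5. □

**Theorem 4.** *For unsplittable IAP with window costs, the integrality gap is exactly 2.*

**Proof.** An optimal fractional solution has $H=0$. Indeed, if $x_{st}>0$ and $H_{st}>W$, then moving this amount to $x_{tt}$ and adding it to $y_t$ would lower the cost.

Let $D_t$ be the least $u$ with $p_t(u)=0$. By (4), $D_t\ge r_t+1$. Lemma 6 gives at most $2L+\varepsilon$ trips in expectation. It also gives $\Pr[\tau_t\le s]=0$ whenever $p_t(r_s)=0$, so the holding cost is zero by (6). Let $\varepsilon\to0$ and use Lemma 1. □

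For arbitrary monotone costs, we draw each deadline from a random threshold adapted to its demand. Let $\kappa=0.27$ and $\lambda=2+\kappa$.

**Lemma 7.** *For each demand $t$, there is a random $D_t\in[r_t+1,L]$ such that $\mathbb E[p_t(D_t)]\le\kappa$ and*

$$\mathbb E\bigl[\min\{1,2(D_t-u)^+\}\bigr]\le\lambda\,p_t(u)\quad\text{for all }u\ge r_t.\tag{11}$$

**Proof.** We omit the index $t$. Let $w=p(r+1)$. Put $q=\kappa w/(1-2w)$ if $w<1/\lambda$, and $q=1$ otherwise. In both cases, $q\le\min\{1,\lambda w\}$.

With probability $1-q$, take $D=r+1$. With probability $q$, draw $\ell$ uniformly from $(0,q/\lambda)$, and let $D$ be the least position with $p(D)=\ell$. Since $\ell<w$, this position lies in $(r+1,L]$.

If $u\ge r+1$, the left side of (11) is at most $\Pr[D>u]$. This event requires the second choice and $\ell<p(u)$, so its probability is at most $\lambda p(u)$.

If $u<r+1$, we may assume that $p(u)<1/\lambda$. We have $p(u)\ge w$, and $p(u)\ge r+1-u$ by (4). So the left side of (11) is at most

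$$q+2(1-q)p(u)\le2p(u)+q(1-2w)=2p(u)+\kappa w\le\lambda p(u).$$

Finally, $\mathbb E[p(D)]=(1-q)w+q^2/(2\lambda)$. For $q=1$, this is $1/(2\lambda)<\kappa$. Otherwise $w=q/(\kappa+2q)$, and expanding gives

$$(\kappa+2q)\bigl(\kappa-\mathbb E[p(D)]\bigr)=\kappa^2-\Bigl(1-2\kappa-\frac1\lambda\Bigr)q+\frac{\kappa}{2\lambda}q^2-\frac{q(1-q)^2}{\lambda}.$$

The two middle terms sum to at least $-0.02q+0.05q^2\ge-0.002$. Since $q(1-q)^2\le4/27$, the last term is at least $-0.066$. As $\kappa^2=0.0729$, the expression is positive. □

**Theorem 5.** *For unsplittable IAP with arbitrary monotone holding costs, the integrality gap is at least 2 and at most 2.27.*

**Proof.** Draw the deadlines by Lemma 7, and then apply Lemma 6. The expected number of trips is at most $L+(1+\kappa)V+\varepsilon\le\lambda L+\varepsilon$. By (6) and (11), the expected holding cost is at most $\lambda H$. Letting $\varepsilon\to0$ gives $\mathrm{OPT}_u\le\lambda\,\mathrm{LP}$. The lower bound is Lemma 1. □

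**Consequences for related problems.** For fixed $\varepsilon$, all the roundings above run in randomized polynomial time. The grids for unsplittable demands are small, because comparison with one trip per period shows that $L\le T$. A rounding with expected cost at most $\rho\,\mathrm{LP}$ can be repeated until its cost is at most $(\rho+\varepsilon)\mathrm{LP}$, which takes $O(1/\varepsilon)$ trials in expectation.

The reduction of Byrka and Lewandowski [1], as used in [10], turns a $\rho$-approximation for a variant of IAP into a $\max\{\lambda_f,\rho(1+2e^{-\lambda_f})\}$-approximation for the same variant of SIRPFL, for any $\lambda_f\ge1.6774$. It gives a randomized 2.373-approximation for capacitated SIRPFL with splittable demands, or with unsplittable demands and Monge or window costs. For unsplittable demands and arbitrary monotone costs, it gives 2.606.

## References

[1] J. Byrka, M. Lewandowski, Concave connection cost facility location and the star inventory routing problem, arXiv:1912.00770 (2019).

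[2] M. Chen, J. Li, J. Li, W. Li, L. Wang, Some approximation algorithms for the clique partition problem in weighted interval graphs, Theor. Comput. Sci. (2007).

[3] L. Epstein, On bin packing with clustering and bin packing with delays, arXiv:1908.06727 (2019).

[4] G. Even, R. Levi, D. Rawitz, B. Schieber, S. Shahar, M. Sviridenko, Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs, ACM Trans. Algorithms (2008).

[5] Y. Jiao, R. Ravi, Inventory routing problem with facility location, in: Algorithms and Data Structures (WADS), 2019, pp. 452–465.

[6] R. Levi, A. Lodi, M. Sviridenko, Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities, Math. Oper. Res. (2008).

[7] R. Levi, R. Roundy, D. Shmoys, Primal-dual algorithms for deterministic inventory problems, Math. Oper. Res. 31 (2006) 267–284.

[8] R. Levi, R. Roundy, D. Shmoys, M. Sviridenko, A constant approximation algorithm for the one-warehouse multiretailer problem, Manag. Sci. 54 (2008) 763–776.

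[9] M. Mahdian, Y. Ye, J. Zhang, Approximation algorithms for metric facility location problems, SIAM J. Comput. (2006).

[10] M.Á. Marfurt Alarcón, L.L.C. Pedrosa, Improved approximation for the capacitated inventory access point problem, Oper. Res. Lett. 49 (2021) 874–876.

[11] H.M. Wagner, T.M. Whitin, Dynamic version of the economic lot size model, Manag. Sci. 5 (1958) 89–96.
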